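# TYPICAL CONVERGENCE BALLS OF THREE METHODS OF ORDER SIX ON LARGE GAUSSIAN SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Argyros and George compared three sixth order methods through lower bounds for their convergence radii. Lower bounds cannot rank methods, so we ask which of the three is best on a typical large system. We consider isotropic Gaussian polynomial perturbations of the identity, choose the starting point independently of the system, and let the dimension tend to infinity. Every method of order at least two in a general multi-point class, which contains the three methods, then has a sharp radius. From inside it, the method converges with its full order with probability tending to one. From outside it, the method meets an asymptotically singular linear system within a bounded number of steps. For quadratic systems we enclose the three radii in disjoint intervals. The methods are therefore strictly ranked, and all three fall below Newton's method. For homogeneous perturbations of sufficiently large degree, all three have a larger radius than Newton's method.

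**KEYWORDS:** Multi-point methods; local convergence; radius of convergence; random polynomial systems.

**AMS Subject Classification:** Primary 65H10; Secondary 60B20, 65J15.

## 1. Introduction

We study three iterative methods for an equation $F(x)=0$. Each has the form

$$
\begin{aligned}
y_n&=x_n-\tfrac23F'(x_n)^{-1}F(x_n),\qquad T_n=F'(x_n)^{-1}F'(y_n),\\
z_n&=x_n-G(T_n)F'(x_n)^{-1}F(x_n),\\
x_{n+1}&=z_n-K(T_n)F'(x_n)^{-1}F(z_n).
\end{aligned}
$$

Two are due to Hueso, Martínez and Teruel [8]:

$$G(t)=-\frac12+\frac9{8t}+\frac{3t}8,\qquad K(t)=\frac{11}8-\frac9{4t}+\frac{15}{8t^2},\tag{1.1}$$

$$G(t)=\frac58+\frac3{8t^2},\qquad K(t)=\frac{11}8-\frac9{4t}+\frac{15}{8t^2}.\tag{1.2}$$

The third is due to Montazeri, Soleymani, Shateyi and Motsa [12]:

$$G(t)=\frac{23}8-3t+\frac{9t^2}8,\qquad K(t)=\frac52-\frac{3t}2.\tag{1.3}$$

The numbering is that of Argyros and George [1]. Their displays of (1.1) and (1.3) contain misprints. The forms above have order six; see Remark 2.1.

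In [1], a ball of convergence is obtained for each method under common conditions on $F'$. Later comparisons, such as [2, 13], follow the same plan. These radii are sufficient ones, and an inequality between two of them says nothing about which method converges from farther away. Optimal radii are known for Newton's method [16, 17], and exact worst cases have been computed for several of its variants in one variable [14]. Those results describe the worst equation and the worst starting point. In high dimension the typical behaviour can be quite different.

**Example 1.1.** Let the $g_{ijl}$ be independent standard normal variables, and define $F$ on Euclidean $\mathbb R^N$ by

$$F_i(x)=x_i-\frac1{\sqrt{2N}}\sum_{j,l=1}^N g_{ijl}x_jx_l .$$

Then $F(0)=0$ and $F'(0)=I$. The Lipschitz constant $L$ of $F'$ is at least $2-o(1)$, the norm of a Gaussian matrix with entries of variance $1/N$. The first majorant in [1] is at least $(Lt/2+1/3)/(1-Lt)$, so every radius obtained there is at most $2/9+o(1)$. Even the optimal Lipschitz radius $2/(3L)$ of Newton's method is at most $1/3+o(1)$. Yet we show that (1.1) and (1.2) converge from most points at distance $0.7$ when $N$ is large.

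Does each method have a definite radius on such a system, and if so, which radius is the largest?

Theorem 2.1 shows that a sharp radius exists in the limit $N\to\infty$, for every isotropic Gaussian polynomial model and every method satisfying conditions (A) below. For Example 1.1, let $\rho_1,\rho_2,\rho_3$ be the radii of (1.1), (1.2), (1.3), and let $\rho_0$ be that of Newton's method. Theorem 3.1 gives

$$\frac16\le\rho_3^2<\frac38<\frac12\le\rho_1^2<\frac59\le\rho_2^2<\frac58<\frac23=\rho_0^2.\tag{1.4}$$

Theorem 3.2 shows that the comparison with Newton's method is reversed when the nonlinear part is homogeneous of large degree.

These radii concern most starting points, not all. Beyond the radius we prove that a linear system in the method becomes asymptotically singular. We make no claim about what the iteration does afterwards in exact arithmetic.

The main difficulty is that a multi-point iterate remains correlated with the system, even in the limit. It does not behave like a new starting point of the same norm (Remark 3.1), so we cannot proceed by a scalar recursion for the errors. We instead pass to a limit equation in a Hilbert space and use contractions that commute with it. They give both the existence of the radius and a criterion that controls the whole iteration from its first step.

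Covariances of the kind used here appear in the work of Montanari and Subag [11], who study optimization algorithms for random equations on a sphere. Several tools are borrowed. The Gaussian conditioning is that of Bolthausen [6] and Bayati and Montanari [5]. The limit space is spanned by Butcher's rooted trees [7], and asymptotic orthogonality of trees is used for first order algorithms by Jones and Pesenti [10]. The treatment of finite rank perturbations through norms of matrix powers follows Tao [15].

Section 2 contains the general theory, and Section 3 the comparison of the radii.

## 2. Local convergence

We first introduce the functions and spaces that define the radius. Let $\xi(t)=\sum_p\xi_pt^p$, where $p$ runs over a nonempty finite set of integers $p\ge2$ and every $\xi_p>0$. Define $R>0$ by $\xi'(R^2)=1$. For a real Hilbert space $E$, put

$$\mathcal S(E)=\bigoplus_p\operatorname{Sym}^pE,\qquad \psi(v)=\big(\sqrt{\xi_p}\,v^{\otimes p}\big)_p,$$

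with the Hilbert tensor norms. A bounded linear map $\Theta$ induces the map $\mathcal S(\Theta)=\bigoplus_p\Theta^{\otimes p}$. Differentiating $\langle\psi(v),\psi(v')\rangle=\xi(\langle v,v'\rangle)$ gives

$$\langle\psi'(v)w,\psi'(v')w'\rangle=\xi'(\langle v,v'\rangle)\langle w,w'\rangle+\xi''(\langle v,v'\rangle)\langle v,w'\rangle\langle w,v'\rangle.\tag{2.1}$$

We work under the following conditions (A).

**(a1)** The operator is $F_N(x)=x-\Gamma_N\psi(x)$ on $\mathbb R^N$. In orthonormal bases, $\Gamma_N:\mathcal S(\mathbb R^N)\to\mathbb R^N$ has independent centered normal entries of variance $1/N$.

**(a2)** A step $x\mapsto x^+$ of the method is a fixed finite list of instructions. Starting from $x$, each instruction forms either a fixed linear combination of earlier vectors or one of

$$F(v),\qquad F'(v)w,\qquad\Big(\sum_ic_iF'(v_i)\Big)^{-1}w.$$

Here $v,v_i,w$ are earlier vectors and the $c_i$ are fixed real numbers with sum one. The operator $F'(x)$ is among those inverted.

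**(a3)** There is an integer $\kappa\ge2$ such that $x^+=O(\|x\|^\kappa)$ as $x\to0$, for every continuous polynomial operator $F$ on a Hilbert space with $F(0)=0$ and $F'(0)=I$.

**(a4)** The starting point is $x_0=re_N$, where $r>0$ is fixed and $e_N$ is a nonrandom unit vector.

For affine invariant methods, (a1) is a condition on $F'(\alpha)^{-1}F(\alpha+x)$, where $\alpha$ is the solution. This is also the normalization of [1]. Example 1.1 is the case $\xi(t)=t^2/2$. Conditions (a2) and (a3) cover Newton's method, Jarratt's method [9], methods (1.1)–(1.3), and their compositions.

Next we construct the limit equation. Let $\mathcal H_1=\mathbb Re$, where $e$ is a unit vector of degree one. For $j\ge2$, let $\mathcal H_j$ be a copy of the finite-dimensional space of tensors of total degree $j$ in $\mathcal S(\mathcal H_1\oplus\dots\oplus\mathcal H_{j-1})$. Let $\mathcal H$ be the Hilbert sum of the $\mathcal H_j$. Write $\mathcal H_{\le j}$ for the partial sums and $\mathcal H_{\rm fin}$ for their union. The identifications define a degree-preserving isometry $\Gamma$ of $\mathcal S(\mathcal H)$ onto $e^\perp$. Put

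$$F_\infty(v)=v-\Gamma\psi(v).$$

For an inversion in (a2), with points $\mathbf v=(v_i)$, set

$$D(\mathbf v)=\sum_ic_i\Gamma\psi'(v_i),\qquad \sigma(\mathbf v)^2=\sum_pp\,\xi_p\Big\|\sum_ic_iv_i^{\otimes(p-1)}\Big\|^2.$$

The inverted operator is $I-D(\mathbf v)$. Define $D_N$ in the same way from $\Gamma_N$. By (2.1),

$$\Big\|\sum_ic_i\psi'(v_i)w\Big\|=\sigma(\mathbf v)\|w\|\quad\text{if }w\perp v_i\text{ for all }i.\tag{2.2}$$

For a single point, $\sigma(v)<1$ means $\|v\|<R$.

**Lemma 2.1.** *The spectral radius of $D(\mathbf v)$ is at most $\sigma(\mathbf v)$.*

**Proof.** By (2.2), $D(\mathbf v)$ is a finite rank perturbation of an operator of norm at most $\sigma(\mathbf v)$. Hence $\lambda I-D(\mathbf v)$ is Fredholm of index zero for complex $|\lambda|>\sigma(\mathbf v)$. It is injective, because $D(\mathbf v)$ strictly raises the lowest degree occurring in a vector. □

Call a step for $F_\infty$ *admissible* if $\sigma<1$ at each of its inversions, taken in order. Such a step is well defined by Lemma 2.1. Call $r$ admissible if all steps of the iteration from $re$ are admissible, and denote these iterates by $\bar x_n(r)$. The radius of the method is

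$$\rho=\sup\{r>0:\ r\text{ is admissible}\}.\tag{2.3}$$

We shall use a uniform form of (a3). Suppose that the degree of $F$ and the norms of its multilinear coefficients are at most $C$. There is $\delta\in(0,1]$, depending only on $C$, $\xi$ and the method, such that the step is holomorphic on the complexified ball of radius $\delta$. We may choose it so that $\|x^+\|\le1$, all inverses have norm at most $2$, and all $\sigma$ are less than $1$ there. The Schwarz lemma gives $\|x^+\|\le(\|x\|/\delta)^\kappa$. Thus, for every sufficiently large constant $c$,

$$c\|x\|\le1\quad\Longrightarrow\quad\|x\|\le\delta\ \text{ and }\ c\|x^+\|\le(c\|x\|)^\kappa.\tag{2.4}$$

A *morphism* is a linear map $\Theta:\mathcal H\to\mathcal H$ with $\|\Theta\|\le1$ and $\Theta\Gamma=\Gamma\mathcal S(\Theta)$.

**Lemma 2.2.** *A morphism carries an admissible step from $x$ to an admissible step from $\Theta x$. Moreover, $0<\rho\le R$, every $r\in(0,\rho)$ is admissible, and*

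$$\|\bar x_n(r)\|\le R\,(r/\rho)^{\kappa^n}.\tag{2.5}$$

**Proof.** We have

$$F_\infty(\Theta v)=\Theta F_\infty(v),\qquad D(\Theta\mathbf v)\Theta=\Theta D(\mathbf v),\qquad\sigma(\Theta\mathbf v)\le\sigma(\mathbf v).$$

The first assertion follows by induction over the instructions. Small $r$ are admissible by (2.4), and $\rho\le R$ because $F'(x)$ is inverted.

For $0<t\le1$, multiplication of each $\mathcal H_j$ by $t^j$ is a morphism $\Theta_t$. If $s$ is admissible, then so is $ts$, and $\bar x_n(ts)=\Theta_t\bar x_n(s)$. By (2.4), this vector is $O(t^{\kappa^n})$ as $t\to0$. Hence $\bar x_n(s)$ has no component of degree below $\kappa^n$, and

$$\|\bar x_n(ts)\|\le t^{\kappa^n}\|\bar x_n(s)\|\le t^{\kappa^n}R.$$

Take $t=r/s$ and let $s\to\rho$. □

We now connect $F_\infty$ with $F_N$. Below, "w.h.p." means with probability tending to one as $N\to\infty$, and limits of random quantities are in probability. Let $Z$ be an $N\times N$ matrix with independent centered normal entries of variance $1/N$. We use two known facts.

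**(Z1)** For each fixed $j\ge1$, $\|Z^j\|\le j+1+o(1)$ [4].

**(Z2)** For fixed $|\lambda|<1$, the empirical distribution of the singular values of $Z-\lambda I$ converges to a nonrandom law whose support contains $0$ [3, Chapter 11]. In particular, the $j$-th smallest singular value tends to zero for each fixed $j$.

Define a random linear map $\pi:\mathcal H_{\rm fin}\to\mathbb R^N$ recursively by $\pi e=e_N$ and $\pi\Gamma=\Gamma_N\mathcal S(\pi)$. On $\mathcal H_{\rm fin}$ we then have

$$F_N(\pi v)=\pi F_\infty(v),\qquad D_N(\pi\mathbf v)\pi=\pi D(\mathbf v).\tag{2.6}$$

**Lemma 2.3.**

*(i) W.h.p. the multilinear coefficients of $F_N$ are bounded by a constant depending only on $\xi$.*

*(ii) For $v,w\in\mathcal H_{\rm fin}$, we have $\langle\pi v,\pi w\rangle\to\langle v,w\rangle$.*

*(iii) Let the points of $\mathbf v$ lie in $\mathcal H_{\le j}$, and let $E=\pi\mathcal H_{\le j}$. Conditionally on $\pi|_{\mathcal H_{\le j}}$, the restriction of $D_N(\pi\mathbf v)$ to $E^\perp$ is distributed as $\sigma(\pi\mathbf v)Z|_{E^\perp}$.*

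**Proof.** (i) For fixed unit vectors, $\langle w,\Gamma_N\operatorname{sym}(v_1\otimes\dots\otimes v_p)\rangle$ is centered normal with variance at most $1/N$. Its supremum is at most twice its maximum over a $1/(2p+2)$-net in each variable. Such a net can be chosen with at most $(4p+5)^N$ points. A union bound proves (i).

(ii) Let $\mathcal T_j\subset\mathcal S(\mathcal H)$ consist of the tensors of degree at most $j$. Put $V_j=\mathcal S(\pi)\mathcal T_j$, and let $\mathcal F_j$ be the $\sigma$-field generated by $\pi|_{\mathcal H_{\le j}}$. Since $\mathcal T_{j+1}\subset\mathcal S(\mathcal H_{\le j})$, the space $V_{j+1}\supset V_j$ is $\mathcal F_j$-measurable. Passing to $\mathcal F_{j+1}$ reveals exactly the restriction of $\Gamma_N$ to $V_{j+1}\ominus V_j$. Restrictions of a Gaussian matrix to orthogonal subspaces are independent. By induction, conditionally on $\mathcal F_j$, the restriction of $\Gamma_N$ to $V_j^\perp$ has its original Gaussian law.

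Suppose that $\pi$ is asymptotically isometric on $\mathcal H_{\le j}$, as it is for $j=1$. Then $\mathcal S(\pi)$ is asymptotically isometric on $\mathcal T_{j+1}$, and so is $\Gamma_N$ on $V_j$. The space $V_{j+1}\ominus V_j$ has bounded dimension, and $\Gamma_N$ maps an orthonormal basis of it to conditionally independent normal vectors of covariance $I/N$. These vectors are asymptotically orthonormal and asymptotically orthogonal to $\pi\mathcal H_{\le j}$. Thus $\Gamma_N$ is asymptotically isometric on $V_{j+1}$, with image asymptotically orthogonal to $e_N$. This proves the assertion on $\mathcal H_{\le j+1}$.

(iii) By (2.2), the map $\sum_ic_i\psi'(\pi v_i)$ is $\sigma(\pi\mathbf v)$ times an isometry on $E^\perp$. Its values there are orthogonal to $\mathcal S(E)\supset V_j$. Apply the conditional law found in (ii). □

Write $v_N\rightsquigarrow v\in\mathcal H$ if, for every $\varepsilon>0$, there is $v'\in\mathcal H_{\rm fin}$ such that $\|v-v'\|<\varepsilon$ and w.h.p. $\|v_N-\pi v'\|<\varepsilon$. By Lemma 2.3(ii), this implies $\|v_N-\pi v'\|\to\|v-v'\|$ for every $v'\in\mathcal H_{\rm fin}$. In particular, $\|v_N\|\to\|v\|$.

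By (2.6) and Lemma 2.3(i), the relation $\rightsquigarrow$ is preserved by linear combinations and by the instructions $F(v)$ and $F'(v)w$. It remains to treat inversions.

**Lemma 2.4.** *Let $\mathbf v_N\rightsquigarrow\mathbf v$ and $w_N\rightsquigarrow w$.*

*(i) If $\sigma(\mathbf v)<1$, then w.h.p. $(I-D_N(\mathbf v_N))^{-1}$ exists and is bounded independently of $N$, and*

$$(I-D_N(\mathbf v_N))^{-1}w_N\rightsquigarrow(I-D(\mathbf v))^{-1}w.$$

*(ii) If $\sigma(\mathbf v)\ge1$, then the smallest singular value of $I-D_N(\mathbf v_N)$ tends to zero.*

**Proof.** (i) Fix $\tau$ with $\sigma(\mathbf v)<\tau<1$. By Lemma 2.1, $\|D(\mathbf v)^{j_0}\|<\tau^{j_0}$ for some $j_0$. Hence there are $C_1\ge1$ and a neighbourhood of $\mathbf v$ in which

$$\sigma(\mathbf v')<\tau,\qquad\|D(\mathbf v')^j\|\le C_1\tau^j\quad(j\ge0).$$

Fix $l$ such that $C_1(l+1)^2\tau^l<1/4$.

Take $\mathbf v'$ in this neighbourhood, with points in some $\mathcal H_{\le j_1}$. Let $W=D_N(\pi\mathbf v')$, let $P$ be the orthogonal projection onto $\pi\mathcal H_{\le j_1}$, and put $\Pi=I-P$. Telescoping gives

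$$W^l=(W\Pi)^l+\sum_{j=1}^lW^jP\,(W\Pi)^{l-j}.$$

By (2.6) and Lemma 2.3(ii), $\|W^jP\|\le C_1\tau^j+o(1)$. Since $(W\Pi)^j=W\Pi(\Pi W\Pi)^{j-1}$ for $j\ge1$, Lemma 2.3(iii) and (Z1) give

$$\|(W\Pi)^j\|\le(2j+1)\tau^j+o(1)\qquad(j\ge0).$$

Therefore $\|W^l\|\le C_1(l+1)^2\tau^l+o(1)$.

The integer $l$ does not depend on $\mathbf v'$. By Lemma 2.3(i), we may thus choose $\mathbf v'$ so close to $\mathbf v$ that $\|D_N(\mathbf v_N)^l\|\le1/2$ w.h.p. The Neumann series then bounds the inverse by a constant $C_2$.

Let $u=(I-D(\mathbf v))^{-1}w$ and $u_N=(I-D_N(\mathbf v_N))^{-1}w_N$. For $u'\in\mathcal H_{\rm fin}$, w.h.p.

$$\|u_N-\pi u'\|\le C_2\|w_N-(I-D_N(\mathbf v_N))\pi u'\|=C_2\|(I-D(\mathbf v))(u-u')\|+o(1).$$

Letting $u'$ approach $u$ proves $u_N\rightsquigarrow u$.

(ii) We have $\sigma(t\mathbf v)\ge t\sigma(\mathbf v)$ for $t\ge1$. So there are $\mathbf v'$, with points in $\mathcal H_{\rm fin}$ and arbitrarily close to $\mathbf v$, such that $\sigma(\mathbf v')>1$. By Lemma 2.3(iii), $I-D_N(\pi\mathbf v')$ differs from a matrix $I-\sigma(\mathbf v')Z$ by a matrix of bounded rank and a matrix of norm $o(1)$. By (Z2) and interlacing, its smallest singular value tends to zero. The smallest singular value of $I-D_N(\mathbf v_N)$ is therefore at most $C\|\mathbf v-\mathbf v'\|+o(1)$, with $C$ independent of $\mathbf v'$. □

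**Theorem 2.1.** *Assume (A), and let $\rho$ be given by (2.3).*

*(i) If $r<r'<\rho$, then w.h.p. the whole iteration for $F_N$ is well defined, all inverses used in it are bounded independently of $n$ and $N$, and*

$$\|x_n\|\le R\,(r'/\rho)^{\kappa^n}\qquad\text{for all }n\ge0.\tag{2.7}$$

*For each fixed $n$, $\|x_n\|\to\|\bar x_n(r)\|$ in probability.*

*(ii) If $r>\rho$, then there is an inversion, at a position in the iteration independent of $N$, which is reached w.h.p. and whose matrix has smallest singular value tending to zero in probability.*

**Proof.** (i) The number $r$ is admissible. Induction over the instructions, using Lemma 2.4(i), gives $x_n\rightsquigarrow\bar x_n(r)$ for each fixed $n$, with bounded inverses.

By Lemma 2.3(i), (2.4) holds w.h.p. for $F_N$ with a fixed $c\ge1/R$. Choose $n_0$ such that

$$cR\,(r/\rho)^{\kappa^{n_0}}<(r'/\rho)^{\kappa^{n_0}}.$$

By (2.5), w.h.p. (2.7) holds for $n\le n_0$ and $c\|x_{n_0}\|\le(r'/\rho)^{\kappa^{n_0}}$. On this event, (2.4) gives (2.7) for all later $n$, and the later inverses have norm at most $2$.

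(ii) The iteration for $F_\infty$ has a first inversion with $\sigma\ge1$. Apply Lemma 2.4(i) to the preceding inversions and Lemma 2.4(ii) to this one. □

The law of $F_N$ is rotation invariant. By Fubini's theorem and Markov's inequality, for $r<\rho$ a single random system therefore has, w.h.p., the behaviour in (i) on a proportion $1-o(1)$ of the sphere of radius $r$. For $r>\rho$, the same holds for the behaviour in (ii). In this sense the region of well-conditioned convergence is a ball, and the regions of any two methods are nested.

Definition (2.3) involves infinitely many steps. We next estimate $\rho$ from one step. For $v\in\mathcal H$, let $\mathcal A$ be the smallest closed subspace that contains $v$ and satisfies $\Gamma\mathcal S(\mathcal A)\subset\mathcal A$. Put $\mathcal K=\Gamma\mathcal S(\mathcal A)$. By minimality, $\mathcal A=\mathbb Rv+\mathcal K$. Define

$$\chi(v)=\|P_{\mathcal K}v\|\le\|v\|,$$

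where $P_{\mathcal K}$ is the orthogonal projection. This number measures the correlation of $v$ with the nonlinear expressions that can be formed from $v$.

**Theorem 2.2.** *Assume (a2) and (a3). Suppose that the step for $F_\infty$ from $re$ is admissible and produces $v$.*

*(i) If $\|v\|+\chi(v)\le r$, then $\rho\ge r$.*

*(ii) If $\|v\|>R$, then $\rho<r$.*

**Proof.** (i) We may assume $v\ne0$. Put $\beta=\chi(v)/\|v\|$ and $\theta=(1+\beta)^{-1/2}$, so that $\|v/r\|\le\theta^2$. Define $\Theta:\mathcal H_{\rm fin}\to\mathcal A$ recursively by

$$\Theta e=v/r,\qquad\Theta\Gamma=\Gamma\mathcal S(\Theta).$$

We claim that $\|\Theta\|\le\theta$. This holds on $\mathcal H_1$. Suppose that it holds on $\mathcal H_{\le j}$, and let $w=te+\Gamma\zeta\in\mathcal H_{\le j+1}$. The vector $\Gamma\mathcal S(\Theta)\zeta$ lies in $\mathcal K$. Its norm is at most $\theta^2\|\zeta\|$, since all tensor powers have order at least two. Hence

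$$\|\Theta w\|^2\le\theta^4\big(t^2+2\beta|t|\|\zeta\|+\|\zeta\|^2\big)\le\theta^4(1+\beta)\|w\|^2=\theta^2\|w\|^2.$$

Thus $\Theta$ extends to a morphism with $\Theta(re)=v$. By Lemma 2.2, the later steps are the images of the first under $\Theta,\Theta^2,\dots$, and all are admissible.

(ii) By continuity, the hypotheses also hold for some $s<r$. The second step from $se$ is then not admissible, so $\rho\le s$ by Lemma 2.2. □

**Remark 2.1.** Methods (1.1)–(1.3) satisfy (a3) with $\kappa=6$. Indeed, all three have

$$G(1+t)=1-\tfrac34t+\tfrac98t^2+O(t^3),\qquad K(1+t)=1-\tfrac32t+O(t^2).$$

Put $u=F'(x)^{-1}F(x)$ and $C_j=F'(x)^{-1}F^{(j)}(x)/j!$. Taylor's formula gives

$$
\begin{aligned}
x&=u+C_2u^2+2C_2(u,C_2u^2)-C_3u^3+O(\|x\|^4),\\
T&=I-\tfrac43C_2(u,\cdot)+\tfrac43C_3(u,u,\cdot)+O(\|x\|^3).
\end{aligned}
$$

It follows that $z=O(\|x\|^4)$ and $K(T)F'(x)^{-1}=I+O(\|x\|^2)$. Hence $x^+=O(\|x\|^6)$.

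**Remark 2.2.** The first substep is common to the three methods. Let $x=re$, $q=r^2<R^2$ and $X=\Gamma\psi'(x)$. Then

$$F_\infty'(x)^{-1}F_\infty(x)=x+m,\qquad m=\sum_{j\ge0}X^jm_0,\qquad m_0=\Gamma(\psi'(x)x-\psi(x)).$$

On $e^\perp$, the operator $X$ is $\sqrt{\xi'(q)}$ times an isometry, and $m_0\perp X(e^\perp)$. The terms of the series are therefore orthogonal. This gives

$$\mu:=\|m\|^2=\frac{\sum_p(p-1)^2\xi_pq^p}{1-\xi'(q)},\qquad y=\frac{x-2m}3,\qquad\eta:=\|y\|^2=\frac{q+4\mu}9.\tag{2.8}$$

We also obtain the radius of Newton's method, which serves as a benchmark. Its first iterate is $-m$, which is orthogonal to $e$ and to $\Gamma\mathcal S(e^\perp)$. Thus $\chi(m)=0$, and the construction in Theorem 2.2 gives an isometric morphism taking $\sqrt\mu\,e$ to $-m$. So the squared errors satisfy $q_{n+1}=\mu(q_n)$ as long as $q_n<R^2$. Since $\mu(q)/q$ is increasing, $\rho_0^2$ is the positive solution of $\mu(q)=q$, that is,

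$$\sum_p(p^2-p+1)\,\xi_p\,\rho_0^{2p-2}=1.\tag{2.9}$$

## 3. Numerical examples

All calculations in this section concern the first step for $F_\infty$. We keep the notation of Remark 2.2.

**Example 3.1.** Let $\xi(t)=t^2/2$, as in Example 1.1. Then $R=1$ and $\mu=q^2/(2(1-q))$.

**Theorem 3.1.** *For $\xi(t)=t^2/2$, the radii satisfy (1.4). In particular,*

$$\rho_3<\rho_1<\rho_2<\rho_0.$$

**Proof.** Equation (2.9) gives $\rho_0^2=2/3$. For $q\le5/8$ we have $\eta<1$, so the first step of each method is admissible.

Write $F_\infty(v)=v-\frac12Q(v,v)$, with $Q$ symmetric and bilinear. By (2.1),

$$\langle Q(v,w),Q(v',w')\rangle=\langle v,v'\rangle\langle w,w'\rangle+\langle v,w'\rangle\langle w,v'\rangle.\tag{3.1}$$

In particular, $\|Q(v,w)\|\le\sqrt2\,\|v\|\|w\|$. We have $X=Q(x,\cdot)$. Put

$$M=Q(m,\cdot),\quad U=X+M,\quad Y=\tfrac13(X-2M),\quad a=(I-X)^{-1},\quad b=(I-Y)^{-1}.$$

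Then $T=I+\frac23aU$ and $T^{-1}=I-\frac23bU$. Also $U(x+m)=2w_0$, where $w_0=m+\frac12Mm$. The second substeps of (1.1), (1.2) and (1.3) are, respectively,

$$z=-m+\tfrac32bw_0-\tfrac12aw_0,\qquad z=-m+bw_0-\tfrac13bUbw_0,\qquad z=-m+Jw_0,\tag{3.2}$$

where $J=(I-aU)a$. In each case put $k=\frac12Q(z,z)$ and $g=F_\infty(z)=z-k$.

*Method (1.3).* Here $x^+=z-Jg$. Let $P$ be the orthogonal projection onto the closed span of the vectors $X^jm_0$. By (3.1), $P$ commutes with $X$ on $e^\perp$ and annihilates $Q(e^\perp,e^\perp)$. Since $(I-aX)a=I-(aX)^2$, we get

$$Pz=-(aX)^2m,\qquad Px^+=-X^4(I-X)^{-5}m_0.$$

Therefore

$$\|x^+\|^2\ge\frac{q^2}2\sum_{j\ge4}\binom j4^2q^j=\frac{q^6(1+16q+36q^2+16q^3+q^4)}{2(1-q)^9}.$$

At $q=3/8$ this exceeds $1.2$. Theorem 2.2(ii) gives $\rho_3^2<3/8$.

For the lower bound, the identity $I-J(I+M)=(aU)^2$ yields

$$z=-(aU)^2m-\tfrac12JMm,\qquad x^+=(aU)^2z+J(Mz+k).$$

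Take $q=1/6$, so that $\mu=1/60$. On $e^\perp$ we have $\|a\|\le(1-\sqrt q)^{-1}<1.69$ and $\|U\|^2\le q+2\mu=1/5$. Thus $\|aU\|^2<0.572$ and $\|J\|<2.97$ there. It follows that $\|z\|<0.11$ and $\|x^+\|<0.15<r/2$. Theorem 2.2(i) gives $\rho_3^2\ge1/6$.

*Methods (1.1) and (1.2).* Put $\gamma=1$ for (1.1) and $\gamma=1/3$ for (1.2). Define

$$d=bw_0-m,\qquad s=bg,\qquad f=ag,\qquad h=bUs.$$

Then $(I-Y)d=\frac13Xm-\frac16Mm$. Applying $I-X$ to the first formula in (3.2), or $I-Y$ to the second, gives $-\frac12Mm-\gamma Ud$. Hence

$$
\begin{gathered}
d=\tfrac13X(m+d)-\tfrac16M(m+4d),\\
z=\gamma X(z-d)-M\big(\tfrac12m+\gamma d+(1-\gamma)z\big),\\
s-g=Ys,\qquad f-g=Xf,\qquad h=Us+Yh.
\end{gathered}\tag{3.3}
$$

The last substep is

$$x^+=z+\tfrac38s-\tfrac{11}8f+\tfrac54h=Xv_1+Mv_2+k,\tag{3.4}$$

where $v_1=\frac{11}8(s-f)+\frac5{12}h$ and $v_2=s-\frac56h$.

Write $[v,w]=\langle v,w\rangle/\mu$ and $\lambda_w=[m,w]$, so that $\lambda_m=1$. For $v,w\perp e$, formula (3.1) gives

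$$
\begin{gathered}
{}[Xv,Xw]=q[v,w],\qquad[Xv,Mw]=0,\qquad[Mv,Mw]=\mu([v,w]+\lambda_v\lambda_w),\\
[m,Xw]=q\lambda_w,\qquad[m,Mw]=[m,k]=[k,Xw]=0,\\
[k,Mw]=\mu\lambda_z[z,w],\qquad[k,k]=\tfrac12\mu[z,z]^2.
\end{gathered}\tag{3.5}
$$

Together with (3.3), these imply

$$
\begin{aligned}
{}[d,Xw]&=\tfrac q3(\lambda_w+[d,w]),\\
[d,Mw]&=-\tfrac\mu3\big((1+2\lambda_d)\lambda_w+2[d,w]\big),\\
[z,Xw]&=\gamma q([z,w]-[d,w]),\\
[z,Mw]&=-\mu\big((1+\gamma\lambda_d+(1-\gamma)\lambda_z)\lambda_w+\gamma[d,w]+(1-\gamma)[z,w]\big).
\end{aligned}
$$

These formulas determine all products $[\cdot,\cdot]$ of $m,d,z,k,s,f,h$, row by row in the table below. The first four columns follow by pairing (3.3) with $m,d,z,k$. The remaining six entries follow by pairing the last three equations of (3.3) with one another. For example,

$$(1-\eta)[s,s]=2[g,s]-[g,g]+\tfrac49\mu\lambda_s^2.$$

Each entry solves one linear equation in which its coefficient is $1$, $1-q$, $1-q/3$ or $1-\eta$. For rational $q$ all entries are rational. We display them rounded to four decimals.

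| Case | | $m$ | $d$ | $z$ | $k$ | $s$ | $f$ | $h$ |
|---|---|---|---|---|---|---|---|---|
| (1.1), $q=1/2$ | $d$ | .2000 | .1420 | | | | | |
| | $z$ | −.2000 | .0380 | .6070 | | | | |
| | $k$ | 0 | −.0004 | −.0031 | .0461 | | | |
| | $s$ | −.2400 | .0077 | .6745 | −.0267 | .8994 | | |
| | $f$ | −.4000 | −.0339 | 1.2541 | −.0492 | 1.6143 | 3.8946 | |
| | $h$ | −.1440 | −.0374 | .4496 | −.0187 | .5551 | 1.5306 | .8157 |
| (1.1), $q=5/9$ | $d$ | .2273 | .1940 | | | | | |
| | $z$ | −.2841 | .0774 | .9869 | | | | |
| | $k$ | 0 | .0004 | −.0064 | .1691 | | | |
| | $s$ | −.3487 | .0208 | 1.0986 | −.1032 | 1.5992 | | |
| | $f$ | −.6392 | −.0509 | 2.2984 | −.1755 | 3.0767 | 8.5026 | |
| | $h$ | −.2377 | −.0615 | .8220 | −.0543 | 1.0038 | 3.1732 | 1.7390 |
| (1.2), $q=5/9$ | $d$ | .2273 | .1940 | | | | | |
| | $z$ | −.0517 | .1317 | .2888 | | | | |
| | $k$ | 0 | .0014 | .0038 | .0145 | | | |
| | $s$ | −.0634 | .1521 | .3471 | −.0066 | .5258 | | |
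| | $f$ | −.1162 | .1334 | .3195 | −.0107 | .4763 | .8205 | |
| | $h$ | −.0432 | −.0199 | −.0633 | −.0070 | −.1036 | .2556 | .6183 |
| (1.2), $q=5/8$ | $d$ | .2632 | .3031 | | | | | |
| | $z$ | −.0693 | .2577 | .5250 | | | | |
| | $k$ | 0 | .0058 | .0145 | .0718 | | | |
| | $s$ | −.0875 | .3295 | .7069 | −.0403 | 1.3280 | | |
| | $f$ | −.1847 | .2696 | .5740 | −.0573 | 1.0240 | 1.8526 | |
| | $h$ | −.0691 | −.0827 | −.2938 | −.0326 | −.6394 | .4784 | 2.4320 |

By (3.4) and (3.5),

$$\|x^+\|^2=\mu\Big(q[v_1,v_1]+\mu\big([v_2,v_2]+\lambda_{v_2}^2+2\lambda_z[z,v_2]\big)+[k,k]\Big).\tag{3.6}$$

It remains to bound $\chi(x^+)$. Let $\mathcal A$ and $\mathcal K$ be the spaces associated with $x^+$. Since $\mathcal A\subset e^\perp$, both $m$ and $Xv_1$ are orthogonal to $\mathcal K$. Also $Xv_1$ is orthogonal to the other two terms in (3.4). Thus $\operatorname{dist}(x^+,\mathcal K)\ge\|Xv_1\|$. Because $\mathcal A=\mathbb Rx^++\mathcal K$,

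$$\|P_{\mathcal A}m\|=\frac{|\langle m,x^+\rangle|}{\operatorname{dist}(x^+,\mathcal K)}\le\frac{\mu q|\lambda_{v_1}|}{\|Xv_1\|}.$$

Moreover, $P_{\mathcal K}Q(v,w)=Q(P_{\mathcal A}v,P_{\mathcal A}w)$. Applying this to $Mv_2$ and $k$ gives

$$\chi(x^+)\le\mu|\lambda_{v_1}|\sqrt{\frac{2q[v_2,v_2]}{[v_1,v_1]}}+\frac{\mu[z,z]}{\sqrt2}.\tag{3.7}$$

Substitution in (3.6) and (3.7) gives the following values. The margins in the inequalities exceed the effect of rounding.

| Case | $\mu$ | $[v_1,v_1]$ | $[v_2,v_2]$ | $\lambda_{v_1}$ | $\lVert x^+\rVert^2$ | Consequence |
|---|---|---|---|---|---|---|
| (1.1), $q=1/2$ | $1/4$ | 1.984 | 0.541 | 0.160 | 0.287 | $\lVert x^+\rVert<0.54,\ \chi<0.14$ |
| (1.1), $q=5/9$ | $25/72$ | 5.281 | 1.134 | 0.300 | 1.189 | $\lVert x^+\rVert>1$ |
| (1.2), $q=5/9$ | $25/72$ | 0.440 | 1.128 | 0.055 | 0.221 | $\lVert x^+\rVert<0.48,\ \chi<0.11$ |
| (1.2), $q=5/8$ | $25/48$ | 1.283 | 4.082 | 0.105 | 1.527 | $\lVert x^+\rVert>1$ |

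Since $0.68<\sqrt{1/2}$ and $0.59<\sqrt{5/9}$, Theorem 2.2 gives $1/2\le\rho_1^2<5/9\le\rho_2^2<5/8$. □

**Remark 3.1.** The correlation $\chi$ does not vanish in general. For (1.1) at $q=1/2$, the table gives

$$\langle x^+,Q(x^+,x^+)\rangle=\mu^2\big(2\lambda_{x^+}[v_2,x^+]+[z,x^+]^2\big)\approx0.066\,\mu^2.$$

The same expression is zero at every starting point $re$.

**Example 3.2.** Let $\xi(t)=t^p/p$, so that the nonlinear part is homogeneous of degree $p$. Again $R=1$.

**Theorem 3.2.** *For $\xi(t)=t^p/p$, the radii satisfy*

$$\lim_{p\to\infty}p\rho_0^{2p-2}=1,\qquad\lim_{p\to\infty}p\rho_1^{2p-2}=\lim_{p\to\infty}p\rho_2^{2p-2}=2,\qquad\liminf_{p\to\infty}p\rho_3^{2p-2}\ge2.$$

*In particular, $\min\{\rho_1,\rho_2,\rho_3\}>\rho_0$ for all sufficiently large $p$.*

**Proof.** The first limit follows from (2.9). Fix $c>0$ and choose $q$ with $q^{p-1}=c/p$. Then $q\to1$ as $p\to\infty$.

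By (2.1), $\|Xx\|^2=cq$, while $X$ has norm $\sqrt{c/p}$ on $e^\perp$. The range of $X$ lies in $e^\perp$. Hence $\|X\|=O(1)$ and $\|X^2\|=o(1)$. Since $m_0=(1-1/p)Xx$, we obtain

$$m=Xx+o(1),\qquad\mu\to c,\qquad\|y\|^2\to\frac{1+4c}9.$$

Suppose that $c<2$. Then $\|y\|$ stays below a constant less than one, and

$$\|F_\infty'(y)-I\|\le\sqrt p\,\|y\|^{p-1}\to0.$$

The first step is admissible for large $p$, and $T^{\pm1}=I\pm X+o(1)$. For each of the three methods, $G(T)=I-\frac34X+o(1)$. Thus

$$z=x-\big(I-\tfrac34X\big)(x+m)+o(1)=-\tfrac14m+o(1).$$

It follows that $\|z\|^2\to c/16<1$, that $F_\infty(z)=z+o(1)$, and that $Xz=o(1)$. Since $K(1)=1$, we get $x^+=o(1)$. So $2\|x^+\|\le r$ for large $p$, and Theorem 2.2(i) gives $p\rho_i^{2p-2}\ge c$ for $i=1,2,3$.

If $c>2$, then $\|y\|>1$ for large $p$. Methods (1.1) and (1.2) invert $F'(y)$, so $r$ is not admissible for them. Hence $p\rho_i^{2p-2}\le c$ for $i=1,2$. □

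## 4. Conclusion

On the Gaussian systems (a1), in the limit of large dimension, every method satisfying (a2) and (a3) has a sharp radius of well-conditioned convergence from typical starting points. This gives an exact meaning to a comparison of convergence balls. For quadratic systems, (1.2) has the largest radius of the three methods, followed by (1.1) and then (1.3), and all three lie below Newton's method. For homogeneous nonlinearities of large degree, all three lie above it, so a higher order does not force a smaller ball. We have enclosed the three quadratic radii without finding them in closed form, and we have not determined the ranking of the three methods for other covariances.
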